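# EXACT ENTROPY PROGRAMS FOR ANALYTIC CONVEX PROBLEMS IN CLOSED FORM

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be analytic, with positive definite Hessian, on an open convex set in any dimension. We prove that, on polytopes in this set, $f$ is exactly the value of a finite program over the exponential cone and the three-dimensional cones of certain one-constraint entropy problems if and only if it is definable in the real exponential field. The defining formula may have vanishing denominators, colliding eigenvalues or singular implicit equations. For analytic vector fields whose Jacobian has positive definite symmetric part, the same equivalence holds with the exponential cone alone. We also give a necessary and sufficient local test for representing $f$ itself by the exponential cone alone, for formulas whose intermediate quantities are analytic. Applications include maximum entropy problems on polytopes with piecewise affine moments. Real coefficients are allowed, and no bound on the size of the programs is obtained.

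---

Khinchin [1] studied the maximization of entropy under one moment constraint. Charnes and Cooper [2] showed that, for finite distributions, any number of constraints leads to an unconstrained dual made of exponential and linear terms. Ben-Tal and Charnes [3] carried this over to general measures, and suggested that the convenient form of the dual singles out the information functional. Two questions arise. How much can be expressed exactly in such terms? And can the integral which a general measure leaves in the dual be replaced by a finite program?

These are questions of conic representability [4]. Chandrasekaran and Shah [5] showed that the exponential cone represents the second-order cone. For semialgebraic convex bodies with smooth, positively curved boundary, Helton and Nie [6] found semidefinite representations, and Scheiderer [8] found second-order cone representations. Saunderson [9] proved that the $4\times4$ semidefinite cone has no representation by three-dimensional cones. For transcendental functions such as the matrix logarithm, approximate representations are known [10]. Juditsky and Nemirovski [11] developed a calculus of representations for monotone vector fields.

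The main difficulty is that the closed forms of statistics and mechanics are singular. The functions $(e^x-1)/x$ and $\operatorname{tr}e^X$ are analytic, but their formulas break down at $x=0$ and at multiple eigenvalues. In several variables such singularities can be arbitrarily complicated. We show that a certificate of convexity survives resolution of singularities, provided that it is required of all divided differences at once. This gives an exact characterization in every dimension.

Several ideas are borrowed. The passage from a factored kernel to a program is that of Yannakakis and of Gouveia, Parrilo and Thomas [12]. The use of bounded multipliers and of the square of the diagonal ideal follows Scheiderer [7, 8]. Lemma 1 is Ax's argument [13]. The role of monomial division, deramification and blowing down for definable analytic germs was brought out by Jones, Kirby, Le Gal and Servi [14].

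The sections are as follows.

1. Statement of the problem.
2. Preliminaries on definable functions.
3. Positive kernels and their programs.
4. Divided differences and descent.
5. The representation theorems.
6. The case of maximum entropy problems.
7. Extensions and limits.

## 1. STATEMENT OF THE PROBLEM

For a prior density $c>0$ on $T$ and a moment map $F:T\to\mathbb R^m$, the dual pair of [3] is

$$\text{(A)}\qquad \inf\Big\{\int_T u\log\frac uc\,dt:\ \int_T uF\,dt=\theta,\ u\ge0\Big\},$$

$$\text{(B)}\qquad \sup_x\Big\{\theta\cdot x-\int_T c\,e^{x\cdot F-1}dt\Big\}.$$

For $N\ge0$ put

$$\varphi_N(s)=\sum_{j\ge0}\frac{s^j}{(j+N)!},\qquad K_N=\operatorname{cl}\{(p,q,r):\ q>0,\ q\varphi_N(p/q)\le r\}.$$

Thus $\varphi_0=\exp$, and $K_0$ is the exponential cone. For $N\geq1$, $\varphi_N$ is the integral in (B) for $T=[0,1]$, the single constraint $F(t)=t$, and the prior $c(t)=e\,(1-t)^{N-1}/(N-1)!$. We therefore call the $K_N$ *Khinchin cones*. We shall use

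$$e^s=P_N(s)+s^N\varphi_N(s),\qquad P_N(s)=\sum_{j<N}s^j/j!,\qquad \varphi_N=1/N!+s\varphi_{N+1}.\tag{1}$$

A set is **representable** if it has the form $\{x:\exists z,\ A(x,z)\in C\}$, where $A$ is a real affine map and $C$ is a finite product of Khinchin cones. It is **exp-representable** if only $K_0$ is used. The half-line $\mathbb R_+$ and the cone $S^2_+$ of positive semidefinite $2\times2$ matrices are exp-representable [5], so they may be used freely. A function is representable on a polytope $Q$ if its epigraph over $Q$ is.

Following [11], a vector field $\Psi$ is **exp-representable** on $Q$ if there is an exp-representable set $W\subset Q\times\mathbb R^n\times\mathbb R$ that contains $(x,\Psi(x),\Psi(x)\cdot x)$ for all $x\in Q$ and satisfies

$$t-\theta\cdot b\ \ge\ \Psi(b)\cdot(x-b)\qquad\text{for all }(x,\theta,t)\in W,\ b\in Q.\tag{2}$$

The meaning of "closed form" will be the following. A function is **definable** if its graph is first-order definable, with real parameters, in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. This allows algebraic operations, $\exp$, $\log$, eigenvalues, implicit equations and optimization over auxiliary variables. A function on an open set is **locally definable** if its restriction to each compact cube in that set is definable.

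Representable sets are definable. The problem is the converse.

## 2. PRELIMINARIES ON DEFINABLE FUNCTIONS

Let $\mathbb R_{\rm an}$ be the real field with all analytic functions restricted to closed boxes. Let $\mathbb R_{\rm an,exp}$ be its expansion by $\exp$, and $\mathbb R_{\rm res}$ the real field with $\exp|_{[-1,1]}$. These structures are o-minimal, and the first two have analytic cell decomposition. A function of one variable definable in $\mathbb R_{\rm an}$ is, at $0^+$, either zero or asymptotic to $ct^p$ with $p\in\mathbb Q$. See [15].

Fix a nonstandard enlargement $\mathbb R^*$ of $\mathbb R$. Every set $S\subset\mathbb R^n$ and every function has an extension. We use the *covering property*: if the extensions of a family of sets cover $S^*$, then finitely many of the sets cover $S$.

Call $a\in(\mathbb R^*)^n$ *generic* if it lies in no nowhere dense set definable in $\mathbb R_{\rm an,exp}$. The values $h(a)$ of the functions definable in that structure then form a field $H_a$. It carries derivations $\partial_i=\partial/\partial a_i$, whose common constants are $\mathbb R$. Every finite subset of $\mathbb R^*$ lies in some $H_a$.

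We write $\Omega_{H/L}$ for Kähler differentials, $\Omega=\Omega_{\mathbb R^*/\mathbb R}$, and

$$\omega(s)=e^{-s}\,d(e^s)-ds .$$

The map $\omega$ is $\mathbb Q$-linear and vanishes on $\mathbb R$. In characteristic zero, an extension of $H$ preserves linear independence of differentials.

We need the following published results.

**(R1)** [16, 17] If $g$ is definable and $a\in(\mathbb R^*)^n$, then $g(a)$ is a coordinate of a nonsingular solution $y$ of a square system $P(a,y,e^y)=0$, where $P$ is a real polynomial map.

**(R2)** [18] Let $L\subset H$ be fields of characteristic zero. A derivation $\partial$ of $H$ with $\partial L\subset L$ acts on $\Omega_{H/L}$ by $g\,dh\mapsto(\partial g)dh+g\,d(\partial h)$. If $\beta_i\in L$ are linearly independent over $\mathbb Q$ and $\sum\beta_i\,du_i/u_i=dv$, then all $u_i$ and $v$ are algebraic over $L$.

**(R3)** Let $\mathcal A$ be a sheaf of real analytic functions that contains the polynomials and is closed under composition, differentiation, implicit functions and division by a coordinate.

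- (a) Finitely many nonzero germs of $\mathcal A$ become, locally, monomials times units after finitely many blowings-up with smooth centres of class $\mathcal A$ [19].
- (b) Every function definable from restrictions of $\mathcal A$-functions to closed boxes equals, at each point, one of finitely many terms. The terms are built from those restrictions (extended by zero), ring operations, inverses and roots [20]. Undefined inverses and roots are set to zero.

**Lemma 1.** *Let $L\subset H=H_a$ be a real closed subfield that contains $\mathbb R$ and is stable under the $\partial_i$. Let $s\in H^l$. The relations $\sum\mu_j\omega(s_j)=0$ in $\Omega_{H/L}$ are spanned over $H$ by real vectors $\gamma$. Each such $\gamma$ satisfies $\gamma\cdot s\in L$, and is a real combination of integer vectors $n$ with $e^{n\cdot s}\in L$.*

*In particular, if $s_1,\dots,s_l\in\mathbb R^*$ are $\mathbb Q$-independent modulo $\mathbb R$, then the $\omega(s_j)$ are linearly independent in $\Omega$.*

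*Proof.* The action of $\partial_i$ kills each $\omega(s_j)$. Hence the space of relations is stable under the $\partial_i$, and its reduced echelon basis is real. Write a real relation as $\gamma=\sum\beta_in_i$, with integer vectors $n_i$ and $\mathbb Q$-independent reals $\beta_i$. Apply (R2) with $u_i=e^{n_i\cdot s}$ and $v=\gamma\cdot s$, noting that $L$ is algebraically closed in $H$. For the last assertion take $L=\mathbb R$. □

The next lemma removes unbounded exponents from the formula of an analytic function.

**Lemma 2.** *If $g$ is analytic near a compact cube $Q$ and $g|_Q$ is definable, then $g|_Q$ is definable in $\mathbb R_{\rm res}$.*

*Proof.* Fix a generic $a\in Q^*$ and put $H=H_a$. Let $L$ be the subfield of values at $a$ of functions definable in $\mathbb R_{\rm an}$. Put $\delta h=dh-\sum\partial_ih\,da_i\in\Omega_{H/\mathbb R}$. This is a derivation, with $\delta a_i=0$ and $\delta e^y=e^y(\delta y+\omega(y))$.

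Take the system (R1) for $g(a)$, and let $Y\subset H$ be the $\mathbb Q$-span of $\mathbb R$ and its unknowns. Applying $\delta$ to the system and inverting the Jacobian shows that $\delta Y$ lies in the $H$-span of $\omega(Y)$. Let $Y_0$ consist of the finite elements of $Y\cap L$. It contains $g(a)$.

We claim that $\delta Y_0$ lies in the $H$-span of $\omega(Y_0)$. For $y\in Y_0$, write $\delta y=\sum_{j\le l}\mu_j\omega(s_j)$ with $s_j\in Y$ and $l$ minimal. Minimality makes the $\mu_j$ independent over $\mathbb Q$. As $\delta y$ vanishes in $\Omega_{H/L}$, Lemma 1 expresses $\mu$ through finitely many real vectors $\gamma$. The associated integer vectors span $\mathbb Q^l$, by the independence of the $\mu_j$.

Hence $e^{s_j}=h_j(a)$ and $\gamma\cdot s=h_\gamma(a)$, with $h_j,h_\gamma$ definable in $\mathbb R_{\rm an}$. Choose an open $\mathbb R_{\rm an}$-cell $C$, with $a\in C^*$, on which these functions are analytic and $h_j>0$. The identity $\sum\gamma_j\log h_j=h_\gamma$ holds at a generic point, hence on an open set, hence on $C$.

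Along an $\mathbb R_{\rm an}$-definable curve in $C$, let $h_j\sim c_jt^{p_j}$. Since $h_\gamma$ cannot grow like $\log t$, we have $\gamma\cdot p=0$ for each $\gamma$. So $\mu\cdot p=0$, and $p=0$. By curve selection, $h_j$ and $1/h_j$ are bounded on $C$. Thus $s_j\in Y_0$, which proves the claim.

Now let $s$ be a $\mathbb Q$-basis of $Y_0$ modulo $\mathbb R$. By the claim, the differentials of the field $\mathbb R(a,s,e^s)$ are spanned by the $da_i$ and $\omega(s_j)$. So no nonzero derivation of this field over $\mathbb R(a)$ satisfies $\partial e^{s_j}=e^{s_j}\partial s_j$ for all $j$. Equivalently, some of the polynomial relations $P(a,s,e^s)=0$ form a square system that is nonsingular in $s$. Since $s$ is finite and an isolated solution, $g(a)=h(a)$ for some $h$ definable in $\mathbb R_{\rm res}$.

By the covering property, $g$ equals one of finitely many such functions $h_i$ at each point outside a nowhere dense set. Decompose $Q$ into $\mathbb R_{\rm res}$-cells on which the $h_i$ are continuous and any two are identical or nowhere equal. On each open cell, continuity and connectedness force $g$ to be a single $h_i$. Now take closures of the graphs. □

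## 3. POSITIVE KERNELS AND THEIR PROGRAMS

A **kernel** on $U\times S$, where $S\subset U$, is a finite sum $\sum c_i(a)d_i(b)$. Usually $S=U$. We write $g_a=g(a)$, $g_b=g(b)$, and

$$\Delta g=g_a-g_b,\qquad D_g=\Delta g-\nabla g_b\cdot\Delta x,\qquad D_N(u)=D_{\varphi_N}(u_a,u_b).$$

The product and chain rules read

$$D_{gh}=g_bD_h+h_bD_g+\Delta g\,\Delta h,\qquad D_{g\circ h}=D_g(h_a,h_b)+\nabla g(h_b)\cdot D_h.\tag{3}$$

A kernel is **positive**, $\Theta\succeq0$, if it is a finite sum of terms $\langle w(a),\eta(b)\rangle$, where $w$ takes values in one of $\mathbb R_+,S^2_+,K_0$ and $\eta$ in the dual cone. No regularity is asked of $w$ or $\eta$. We write $\succeq_\infty$ when all the $K_N$ are admitted.

For example, $(\Delta g)^2\succeq0$ for any function $g$, using $S_+^2$. Also $D_0(u)\succeq0$ and $D_N(u)\succeq_\infty0$, using $w=(u,1,\varphi_N(u))$ and the tangent line at $u_b$.

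We write $|\Theta|\preceq\Pi$ if $\Pi\pm\Theta\succeq0$. For a positive kernel $q$, we write $\Theta\prec q$ if $|\Theta|\preceq Cq$ for some constant $C$. The relation $\prec_\infty$ is defined likewise.

A **multiplier** is a kernel with bounded factors. Its norm is the infimum of $\sum\sup|c_i|\sup|d_i|$. A multiplier with continuous factors that vanishes at $(x_0,x_0)$ is called *small*: its norm tends to zero as $U$ shrinks to $x_0$. Let $\mathfrak d$ be the ideal of kernels generated by all the $\Delta g$.

**Lemma 3.** *The following hold, for $\succeq$ and for $\succeq_\infty$.*

- (a) *Positivity is preserved by sums, by substitution of maps, and by factors $c_ad_b$ with $c,d\ge0$. It may be checked on a finite cover by rectangles.*
- (b) *If $|\Theta|\preceq\Pi$ and the multiplier $\beta$ has norm less than $C$, then $|\beta\Theta|\preceq C\Pi$.*
- (c) *$|2\Delta g\Delta h|\preceq\varepsilon(\Delta g)^2+\varepsilon^{-1}(\Delta h)^2$.*
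- (d) *If $(\Delta g_j)^2\prec q$ and $(\Delta u+\sum\beta_j\Delta g_j)^2\prec q$, with multipliers $\beta_j$, then $(\Delta u)^2\prec q$.*
- (e) *A kernel with continuous factors and a positive value at a point is positive on a rectangle about that point. A multiplier supported on $A\times B$, where $A,B$ are bounded and at positive distance, lies in $\mathfrak d^2$ and is $\prec|\Delta x|^2$.*

*Proof.* For (a), use indicator functions. If $|c|\le C$ and $|d|\le C'$, then

$$2(CC'\pm c_ad_b)=(C+c_a)(C'\pm d_b)+(C-c_a)(C'\mp d_b).$$

So in (b) the kernels $C\pm\beta$ are sums of products of nonnegative functions, and

$$2(C\Pi\pm\beta\Theta)=(C+\beta)(\Pi\pm\Theta)+(C-\beta)(\Pi\mp\Theta).$$

Part (c) is the positivity of $(\Delta(\varepsilon^{1/2}g\pm\varepsilon^{-1/2}h))^2$. In (d), expanding the square and using (b) and (c) gives $(\Delta u)^2\preceq Cq+\frac12(\Delta u)^2$.

The first part of (e) follows from (b). By compactness it gives $1\prec|\Delta x|^2$ on $A\times B$. Finally, $(\Delta1_A)^2=1$ on $A\times B$. □

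**Lemma 4.** *Let $Q$ be a polytope, $S$ a dense subset of $Q$, and $f$ a $C^1$ function near $Q$.*

- (a) *If $D_f\succeq_\infty0$ on $Q\times S$, then $f$ is representable on $Q$. If $D_f\succeq0$ there, it is exp-representable.*
- (b) *If $\Delta\Psi\cdot\Delta x\succeq0$ on $Q\times Q$, then $\Psi$ is exp-representable on $Q$.*
- (c) *If $f$ is exp-representable on $Q$, then $D_f\succeq0$ on $Q\times\operatorname{int}Q$, with the cones $\mathbb R_+$ and $K_0$ only.*

*Proof.* (a) Write $D_f=\langle w(a),\eta(b)\rangle$, with $w(a)$ in a product $C$ of the admitted cones. Impose $x\in Q$, $w\in C$, $\tau\ge0$ and

$$t-f(b)-\nabla f(b)\cdot(x-b)=\tau+\langle w,\eta(b)\rangle\qquad(b\in S).$$

These equations are affine in $(x,t,\tau,w)$, so finitely many of them suffice. Every point of the epigraph satisfies them, with $w=w(x)$. Conversely, letting $b\to x$ gives $t\ge f(x)$.

(b) Use in the same way the equations $t-\theta\cdot b-\Psi(b)\cdot(x-b)=\langle w,\eta(b)\rangle$, for $b\in Q$.

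(c) Replace each factor $K_0$ by the least face that contains the corresponding part of the feasible set. Proper faces are polyhedral, and the remaining factors satisfy Slater's condition. Conic duality then writes $t-f(b)-\nabla f(b)\cdot(x-b)$ as a pairing of the constraints with dual vectors $\eta(b)$. Evaluate this at a feasible point above $(a,f(a))$. □

For a positive kernel $q$, put $\mathcal N(q)=\{\Theta\in\mathfrak d^2:\Theta\prec q\}$. Let $\mathcal E(q)$ consist of the kernels

$$\Theta_0+\sum_i w_i(b)\,D_{N_i}(u_i),\qquad \Theta_0\in\mathcal N(q),\quad w_i,u_i\text{ bounded},\quad |w_i(b)|(\Delta u_i)^2\prec q.\tag{4}$$

Both classes admit bounded factors depending on $b$, and both are compatible with substitution. If $w\geq0$ is bounded and $w_b\tilde q\prec q$, then $w_b\mathcal N(\tilde q)\subset\mathcal N(q)$ and $w_b\mathcal E(\tilde q)\subset\mathcal E(q)$.

An analytic germ $g$ is **certified** if, on some neighbourhood of its base point,

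$$(\Delta g)^2\prec|\Delta x|^2\qquad\text{and}\qquad D_g\in\mathcal E(|\Delta x|^2).$$

By (3), composites of certified germs are certified.

For a rational germ $p$, the kernels $\Delta p$ and $D_p$ are combinations, with multipliers as coefficients, of the $\Delta x_i$ and of the $\Delta x_i\Delta x_j$ respectively. So $p$ is certified. Moreover, if $(\Delta h_j)^2\prec q$ for all $j$, then locally

$$D_{p\circ h}\equiv\nabla p(h_b)\cdot D_h\pmod{\mathcal N(q)}.\tag{5}$$

We also use a *patching rule*. A relation of one of these kinds that holds for $a,b$ near a point remains true for $b$ near that point and $a$ in a fixed bounded set. Indeed, extend the auxiliary functions by zero; the discrepancy is covered by Lemma 3(e). Consequently, if $g$ is certified at every point of a compact set, both defining relations hold on a neighbourhood of that set.

**Lemma 5.** *On every compact interval,*

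$$(\Delta\varphi_N)^2\prec(\Delta s)^2,\qquad D_0(s)\prec(\Delta s)^2,\qquad D_N(s)\prec_\infty(\Delta s)^2 .$$

*Hence $\varphi_N$ is certified at every point, and every element of $\mathcal E(q)$ is $\prec_\infty q$.*

*Proof.* It suffices to work near one point. We may take it to be $0$: the exponential is homogeneous under translation, and away from $0$ each $\varphi_N$ is rational in $s$ and $e^s$.

*The exponential.* Write $D=D_{\exp}$. Both $D(a,b)$ and $D(b,a)=e^{a+b}D(-a,-b)$ are positive. Therefore

$$0\preceq D\preceq D(a,b)+D(b,a)=\Delta s\,\Delta e^s.\tag{6}$$

In the identity $(\Delta e^s)^2=\Delta e^s\cdot D+e^b\Delta s\Delta e^s$, the first factor $\Delta e^s$ on the right is a small multiplier. Lemma 3 and (6) give $(\Delta e^s)^2\preceq\frac12(\Delta e^s)^2+C(\Delta s)^2$ near $0$. This proves the assertions for $N=0$.

*The first relation for $N\ge1$.* Put $\sigma=s\varphi_{2N+1}$, $r=s^N\sigma$ and $q^+=(\Delta s)^2+(\Delta r)^2$. The functions $\varphi_N-r$ and $e^s-s^Nr$ are polynomials. The product rule for $s^Nr$ thus gives $b^ND_r\prec q^+$. Since $\Delta r=b^N\Delta\sigma+\sigma_a\Delta(s^N)$,

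$$(\Delta r)^2=\Delta\sigma\cdot b^ND_r+\sigma_a\,\Delta(s^N)\,(\Delta r-r'(b)\Delta s)+r'(b)\,\Delta s\,\Delta r .$$

The multipliers $\Delta\sigma$, $\sigma_a$ and $r'(b)$ are small. Hence $(\Delta r)^2\preceq\frac12q^+$ near $0$, that is, $(\Delta r)^2\preceq(\Delta s)^2$.

*The last relation.* For even $N\ge2$, (1) and $e^se^{-s}=1$ show that $e^{-s}\varphi_N(s)+P_N(s)\varphi_N(-s)$ is a polynomial. By (3) and what has been proved,

$$e^{-b}D_N(s)+P_N(b)D_N(-s)\prec(\Delta s)^2 .$$

Both summands are $\succeq_\infty0$ near $0$, so each is $\prec_\infty(\Delta s)^2$. For odd $N$ use the following consequence of (1):

$$D_N(u)=u_bD_{N+1}(u)+\Delta u\,\Delta\varphi_{N+1}(u).\qquad\square\tag{7}$$

## 4. DIVIDED DIFFERENCES AND DESCENT

We write $h[s_1,\dots,s_p]$ for a divided difference; it is analytic in the nodes. For a function of several variables, we take a nonempty list of nodes in each variable. We use three standard facts [21].

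- *Recurrence.* A divided difference with nodes $s\ne t$ is the difference of two shorter ones, divided by $s-t$.
- *Leibniz's rule.* $(gh)[s_1,\dots,s_p]=\sum_jg[s_1,\dots,s_j]\,h[s_j,\dots,s_p]$.
- *Scaling.* $(h(c\,\cdot))[V]=c^{p-1}h[cV]$ for a list $V$ of $p$ nodes.

Let $\mathcal G$ be the class of analytic germs **all of whose divided differences are certified**, as germs at the point where all nodes equal the base point. Equivalently, $\mathcal G$ is the largest class of certified germs that is stable under first divided differences. It contains the rational germs.

**Lemma 6.** *The class $\mathcal G$ is closed under composition, differentiation, division by a coordinate and implicit functions. Let $g\in\mathcal G$ vanish to order at least $j$ at $0$. Then $g=\sum_{|\alpha|=j}x^\alpha g_\alpha$ with $g_\alpha\in\mathcal G$. For each $\varepsilon>0$, on a small enough neighbourhood:*

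- (a) *if $j=2$, then $(\Delta g)^2\preceq\varepsilon|\Delta x|^2$;*
- (b) *if $j=3$, then $D_g=\sum x_b^\alpha D_{g_\alpha}+\Theta$, with $\Theta\in\mathfrak d^2$ and $|\Theta|\preceq\varepsilon|\Delta x|^2$.*

*Proof.* Changing the arguments of $g$ one at a time expresses a first divided difference of $g\circ h$ through composites of $h$ and of first divided differences of $g$ and $h$. So the class generated from $\mathcal G$ by composition is stable under first divided differences. Its members are certified, so it equals $\mathcal G$.

Derivatives and quotients by a coordinate are specializations of first divided differences. This also gives the $g_\alpha$. Statements (a) and (b) follow from $\Delta(x^\alpha g_\alpha)=x_a^\alpha\Delta g_\alpha+g_\alpha(b)\Delta x^\alpha$ and from (3), since the remaining terms carry small multipliers.

Let $y(x)$ solve a nonsingular system $G(x,y)=0$, with components in $\mathcal G$ and base point $0$. Rewrite the system as $y=Ax+R(x,y)$, with $R$ vanishing to second order. By (a),

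$$|\Delta y|^2\preceq C|\Delta x|^2+\tfrac12(|\Delta x|^2+|\Delta y|^2),$$

so $|\Delta y|^2\prec|\Delta x|^2$. The chain rule gives $G_y(b)D_y=-D_G((x,y)_a,(x,y)_b)$. Hence $y$ is certified.

Let $\tilde x$ differ from $x$ in one coordinate. The corresponding first divided difference of $y$ solves a linear system whose coefficients are divided differences of $G$, and whose matrix at the base point is $G_y$. Together with the equations for $y(x)$ and $y(\tilde x)$, this is again a nonsingular system with components in $\mathcal G$. So the coordinates of implicit functions form a stable class of certified germs. □

The next lemma says that vanishing to second order pays for the passage to polar coordinates.

**Lemma 7.** *Let $H(x,y)$ be analytic near $0\in\mathbb R^k\times\mathbb R^m$, and let $\kappa\ge1$ be an integer. Suppose that*

$$H(x,\lambda^\kappa v)=\lambda^{2\kappa}G(x,\lambda,v),$$

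*where $G$ is certified at every point $(0,0,v_0)$ with $|v_0|=1$. Then $H$ is certified.*

*More precisely, put $\rho=|y|=\lambda^\kappa$ with $\lambda\geq0$, $y=\rho v$ with $|v|=1$, $z=(x,\lambda,v)$ and $q=|\Delta x|^2+|\Delta y|^2$. (At $y=0$ take any unit vector $v$.) Then, near $0$,*

$$\rho_b^2|\Delta z|^2\prec q,\qquad D_H\equiv\rho_b^2\,D_G(z_a,z_b)\pmod{\mathcal N(q)}.\tag{8}$$

*Proof.* We have $|\Delta y|^2=(\Delta\rho)^2+\rho_a\rho_b|\Delta v|^2$. So $(\Delta\rho)^2\prec q$. Since $|\Delta v|^2$ is a multiplier,

$$\rho_b^2|\Delta v|^2\preceq|\Delta v|^2(\Delta\rho)^2+2\rho_a\rho_b|\Delta v|^2\prec q .$$

Also $(\Delta\rho)^2=\sum_{i+j=2\kappa-2}n_{ij}\lambda_a^i\lambda_b^j(\Delta\lambda)^2$, with all $n_{ij}\ge1$. Hence

$$\lambda_a^i\lambda_b^j(\Delta\lambda)^2\prec q\qquad(i+j\ge2\kappa-2).\tag{9}$$

This proves the first part of (8).

By patching, $G$ is certified on a neighbourhood of the whole sphere. Put $u=\rho G$, so that $H=\rho u$. Then $\rho_b\Delta G=\Delta u-G_a\Delta\rho$, and the square of this kernel is $\prec q$. Lemma 3(d) gives $(\Delta u)^2\prec q$, and then $(\Delta H)^2\prec q$.

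Modulo $\mathcal N(q)$ we now have

$$\begin{aligned}\Delta H&=\rho_b\Delta u+u_b\Delta\rho+\Delta\rho\Delta u\\&\equiv2G_b\,\rho_b\Delta\rho+\rho_b^2\Delta G+(\rho_b\Delta G)\Delta\rho\\&\equiv2G_b\,\rho_b\Delta\rho+\nabla G_b\cdot\rho_b^2\Delta z+\rho_b^2D_G .\end{aligned}$$

Each of $\rho_b\Delta\rho$, $\rho_b^2\Delta v$ and $\rho_b^2\Delta\lambda$ is congruent to a kernel of the form $A(b)\Delta y$. This follows from the identities

$$\begin{aligned}2\rho_b\Delta\rho&=2y_b\cdot\Delta y+|\Delta y|^2-(\Delta\rho)^2,\\ \rho_b^2\Delta v&=\rho_b\Delta y-v_b\,\rho_b\Delta\rho-(\Delta y-v_a\Delta\rho)\Delta\rho,\\ \kappa\rho_b^2\Delta\lambda&=\lambda_b\,\rho_b\Delta\rho-\lambda_b^{\kappa+1}\beta\,(\Delta\lambda)^2 .\end{aligned}$$

Here $\beta$ is a form of degree $\kappa-2$ in $\lambda_a,\lambda_b$, zero if $\kappa=1$, so that (9) applies to the last term.

Thus $\Delta H-\rho_b^2D_G-A(b)\cdot(\Delta x,\Delta y)\in\mathcal N(q)$ for some $A$. Elements of $\mathcal N(q)$, and $\rho_b^2D_G$, are pointwise $O(q)$. This forces $A=\nabla H$, and proves (8). Finally $\rho_b^2D_G\in\mathcal E(q)$. □

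**Lemma 8.** *The germs of $\exp$ and of every $\varphi_N$ belong to $\mathcal G$, at all points.*

*Proof.* As in Lemma 5, it suffices to work at $0$. We show by induction on $p$ that $\varphi_N[s_1,\dots,s_p]$ is certified for all $N$. The case $p=1$ is Lemma 5.

Let $p\ge2$, $L=p+1$ and $M=N+L$. Up to a polynomial, $\varphi_N$ equals $r=s^L\varphi_M$. By scaling,

$$r[\lambda V]=\lambda^2R[V],\qquad R(\lambda,v)=v^L\varphi_M(\lambda v).$$

By Lemma 7, it suffices to certify $R[V]$, as a function of $(\lambda,V)$, at each point $(0,V_0)$ with $V_0\ne0$.

Divided differences of $R$ with fewer than $p$ nodes are certified, by Leibniz's rule, scaling and the induction hypothesis. If two entries of $V_0$ differ, the recurrence reduces $R[V]$ to these.

Otherwise all entries of $V_0$ have the same nonzero value. Substitute (1) in $e^{\lambda v}=e^{\lambda v_1}e^{\lambda(v-v_1)}$. The polynomial $P_M(\lambda v_1)P_M(\lambda(v-v_1))-P_M(\lambda v)$ is divisible by $\lambda^M$. Therefore

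$$v^NR=\Pi\big(\lambda,v,v_1,\varphi_M(\lambda v_1)\big)+e^{\lambda v_1}(v-v_1)^M\varphi_M(\lambda(v-v_1)),$$

with $\Pi$ a polynomial. Divide by $v^N$ and take the divided difference in $v$ at $v_1,\dots,v_p$. The first term gives a rational function of certified germs. For the second, use $((v-v_1)h)[v_1,\dots,v_p]=h[v_2,\dots,v_p]$. This leaves $p-1$ nodes, and the induction hypothesis applies. □

**Lemma 9 (descent).** *Let $g(x,y)$ be analytic at $0\in\mathbb R^k\times\mathbb R^m$, and let $\kappa\ge1$ be an integer. Suppose that the germ of $g(x,\lambda^\kappa v)$ at $(0,0,v_0)$ belongs to $\mathcal G$ for every $v_0\ne0$. Then $g\in\mathcal G$.*

*Proof.* Call a germ with this property *admissible*. Members of $\mathcal G$ are admissible. We use induction on $m$.

For admissible $g$, the restriction to $y_m=0$ lies in $\mathcal G$. For $m=1$ this follows by setting $\lambda=0$, and for $m>1$ by induction. The quotient $(g-g|_{y_m=0})/y_m$ is admissible, because $\mathcal G$ is closed under division by $\lambda^\kappa v_m$. Iterating, we obtain for every $L$

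$$g=g^\flat+y_m^L\,h,\qquad g^\flat\in\mathcal G,\quad h\text{ admissible}.\tag{10}$$

Let $X$ and $Y$ be the lists of nodes for the variables $x$ and $y$, and let $p\ge m$ be the total number of nodes in $Y$. We prove by induction on $p$, for all admissible $g$ and all $X$, that $g[X;Y]$ is certified.

Take $L=p-m+2$ in (10) and put $r=y_m^Lh$. Scaling gives

$$r[X;\lambda^\kappa V]=\lambda^{2\kappa}R[X;V],\qquad R(x,\lambda,v)=v_m^L\,h(x,\lambda^\kappa v).$$

By Lemma 7, it suffices to certify $R[X;V]$ at each point $(0,0,V_0)$ with $V_0\ne0$.

Apply the recurrence to any two nodes of the same variable $v_i$ whose values in $V_0$ differ. This reduces $R[X;V]$, with rational coefficients regular at $V_0$, to terms $R[X;V']$ in which all the nodes of each $v_i$ have a common value $v_{0i}$. There are two cases.

- If $v_0\ne0$, the term is certified because $h$ is admissible.
- If $v_0=0$, then $V'$ has fewer than $p$ nodes, since $V_0\neq0$. Leibniz's rule and scaling express the term as a polynomial combination of the $h[X;\lambda^\kappa V'']$ with $V''\subset V'$. These are certified by the induction hypothesis.

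When $p=m$ only the first case occurs, which starts the induction. □

**Proposition.** *Every germ of a locally definable analytic function belongs to $\mathcal G$.*

*Proof.* Let $\mathcal A$ be the sheaf of analytic functions all of whose germs lie in $\mathcal G$. By Lemma 6 it satisfies the hypotheses of (R3), and by Lemma 8 it contains $\exp$. By Lemma 2 and (R3b), near the base point our function $g$ equals, at each point, one of finitely many terms.

A *step* is one of the following families of map germs $\sigma$:

- a change of coordinates of class $\mathcal A$;
- the two substitutions $x_n=\pm t^\kappa$;
- the charts of the blowing-up of a coordinate subspace, at all points above the origin.

If $g\circ\sigma\in\mathcal G$ for all $\sigma$ in a step, then $g\in\mathcal G$. For the first kind this is Lemma 6. For the other two it is Lemma 9, because the map $(x,\lambda,v)\mapsto(x,\lambda^\kappa v)$ factors near $v_0\ne0$, within $\mathcal G$, through one of the $\sigma$. (For a blowing-up take $\kappa=1$.) So it suffices to find a tree of steps, without infinite branches, such that the pull-back of $g$ lies in $\mathcal G$ at every leaf.

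Call a function *piecewise meromorphic* if, near the origin and off a nowhere dense set, it equals at each point one of finitely many quotients $A/B$ of germs of $\mathcal A$. This property is preserved by steps, ring operations and inverses. We show that each term acquires it at the leaves of some tree, by induction on the term.

For a $\kappa$-th root, use (R3a) to make the nonzero $A$ and $B$ monomials times units. Then substitute $x_i=\pm t_i^\kappa$ for all $i$. At each point the root is now zero or $\pm t^\alpha$ times a unit, with $\alpha\in\mathbb Z^n$.

For a restricted function of class $\mathcal A$, apply (R3a) to all the nonzero $A$, $B$ and $A-B$ occurring in its arguments. Then one of $A,B$ divides the other [22, Lemma 4.7]. So each quotient either belongs to $\mathcal A$ or tends to infinity at the origin. The term therefore equals, at each point off a nowhere dense set, zero or one of finitely many germs of $\mathcal A$.

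At a leaf, the pull-back $\tilde g$ is analytic and piecewise meromorphic. Hence $\prod_i(B_i\tilde g-A_i)=0$, and so $B\tilde g=A$ for one of the quotients. A last use of (R3a) makes $B$ a monomial times a unit. Lemma 6 then gives $\tilde g\in\mathcal G$. □

## 5. THE REPRESENTATION THEOREMS

**Theorem 1.** *Let $f$ be analytic on an open convex set $U\subset\mathbb R^n$, with positive definite Hessian everywhere. Then $f$ is representable on every polytope in $U$ if and only if $f$ is locally definable.*

*Proof.* Necessity is clear. For sufficiency, by Lemmas 3(a) and 4(a) it is enough to show that $D_f\succeq_\infty0$ near each point of $Q\times Q$, for a polytope $Q\subset U$. Off the diagonal $D_f>0$, and Lemma 3(e) applies.

At a diagonal point, taken as the origin, write $f$ as its quadratic Taylor polynomial plus a remainder $h$. By the Proposition and Lemma 6(b),

$$D_f=\tfrac12\Delta x\cdot\nabla^2f(0)\Delta x+\sum_{|\alpha|=3}x_b^\alpha D_{h_\alpha}+\Theta .$$

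The first term is $\succeq c|\Delta x|^2$ for some $c>0$. By Lemma 5, $D_{h_\alpha}\prec_\infty|\Delta x|^2$, and $x_b^\alpha$ is small. On a small neighbourhood the first term therefore dominates all the others. □

**Theorem 2.** *Let $\Psi:U\to\mathbb R^n$ be analytic on an open convex set $U\subset\mathbb R^n$, and let the symmetric part of its Jacobian be positive definite everywhere. Then $\Psi$ is exp-representable on every polytope in $U$ if and only if $\Psi$ is locally definable.*

*In that case, let $W$ represent $\Psi$ on $Q$ and let $\theta\in\Psi(Q)$. The exponential cone program*

$$\min\{t-\theta\cdot x:\ (x,\theta,t)\in W\}\tag{11}$$

*attains its minimum, and every optimal solution has $x=\Psi^{-1}(\theta)$.*

*Proof.* Let $\Psi$ be locally definable. Off the diagonal, $\Delta\Psi\cdot\Delta x>0$. Near a diagonal point, write $\Psi$ as an affine map plus a remainder $r$ of second order. The affine part contributes a kernel $\succeq c|\Delta x|^2$. By the Proposition and Lemmas 6(a) and 3(c), $|\Delta r\cdot\Delta x|\preceq c|\Delta x|^2$ on a small neighbourhood. Lemma 4(b) now applies.

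Conversely, let $W$ represent $\Psi$ on a cube $Q$. If $(x,\theta,\theta\cdot x)\in W$, then (2) gives

$$(\theta-\Psi(b))\cdot(x-b)\ge0\qquad(b\in Q).\tag{12}$$

For interior $x$ this forces $\theta=\Psi(x)$. So the graph of $\Psi$ over $Q$ is definable from $W$.

Finally, (2) with $b=x$ shows that the objective of (11) is nonnegative. It vanishes at the point of $W$ given by $x^*=\Psi^{-1}(\theta)$. Every optimal $x$ thus satisfies (12). Taking $b=(x+x^*)/2$ and using strict monotonicity gives $x=x^*$. □

It remains to ask when the exponential cone suffices for the values of $f$.

An **analytic formula** for a germ $f$ at $x_0$ consists of locally definable analytic germs $y_1,\dots,y_k$ and $u_1=f,u_2,\dots,u_l$, together with $k+l$ polynomial equations

$$P(x,y,e^y,u)=0.$$

We require that the Jacobian determinant with respect to $(y,u)$ does not vanish identically along the solution. It may vanish at $x_0$. Let $\Sigma$ be its zero set.

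Off $\Sigma$, replace $e^{y_j}$ by $e^{y_j+\varepsilon_j}$ in the equations, and put $\mu_j=\partial u_1/\partial\varepsilon_j$ at $\varepsilon=0$. Choose a $\mathbb Q$-basis $s_1,\dots,s_r$ of the span of the germs $y_j-y_j(x_0)$, and write $y_j-y_j(x_0)=\sum_in_{ji}s_i$. The **sensitivities** of the formula are

$$\nu_i=\sum_jn_{ji}\mu_j.$$

They measure the response of $f$ to relative errors in independent exponentials.

For a kernel $\Theta=\sum c_i(a)d_i(b)$ on $U\times S$ and a point $b\in S^*$, define its *class* by

$$[\Theta]_b=\sum d_i(b)\;d\big(c_i(b)\big)\in\Omega .$$

By bilinearity this depends only on $\Theta$. It vanishes on $\mathfrak d^2$. Applying $d$ to (1) and to the equations of the formula gives

$$[D_N(u)]_b=u^{-N}e^u\,\omega(u)\quad(u(b)\ne0),\qquad [D_f]_b=\sum\nu_i\,\omega(s_i)\quad(b\notin\Sigma^*),\tag{13}$$

with all functions evaluated at $b$.

**Lemma 10.** *Let $\Theta\in\mathcal E(q)$ on $U\times S$, and let $[\Theta]_b=0$ for all $b\in S^*$. Then $\Theta\prec q$.*

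*Proof.* By the covering property we may fix $b\in S^*$ and shrink $S$, keeping $b\in S^*$. We use the patching rule without further mention. Write $\Theta$ as in (4).

*Step 1: normalization.* If $u_i(b)$ has standard part $c\ne0$, then (5) converts $D_{N_i}(u_i)$ into a bounded multiple of $D_0(u_i-c)$, modulo $\mathcal N((\Delta u_i)^2)$. So we may assume that every $u_i(b)$ is infinitesimal. By (7) we may assume that all the $N_i$ equal one $N$.

If a bounded function $u$ has $u(b)=0$, shrink $S$ so that $u=0$ on $S$. Then each $D_M(u)$ is a bounded function of $a$ times $(\Delta u)^2$, and the corresponding term lies in $\mathcal N(q)$. So we may also assume $u_i(b)\ne0$.

*Step 2: splitting.* Let $u=n\cdot\xi$, with $n$ an integer vector and $\xi$ a bounded vector function. Suppose that $\xi(b)$ is infinitesimal, $u(b)\neq0$, and $|\xi(b)|/|u(b)|$ is finite. With $M=N+2$, we claim that

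$$D_N(u)\equiv\sum_k\beta_k(b)\,D_M(\xi_k)\pmod{\mathcal N(|\Delta\xi|^2)},\qquad\beta_k\text{ bounded}.\tag{14}$$

Treat $\xi$ as the independent variable. Up to a polynomial, $\varphi_N(u)=u^2\varphi_M(u)$. By (8) with $\kappa=1$, we have $D_N(u)\equiv\rho_b^2D_G$, where $G=(n\cdot v)^2\varphi_M(\lambda\,n\cdot v)$. The standard part $v_0$ of $v(b)$ satisfies $n\cdot v_0\ne0$.

Let $n_k^\pm$ be the positive and negative parts of $n_k$. Substitute (1) in

$$e^u\prod_k(e^{\xi_k})^{n_k^-}=\prod_k(e^{\xi_k})^{n_k^+},\qquad \xi=\lambda v,$$

and divide by $\lambda^M$. The polynomial terms of lower degree in $\lambda$ cancel. This expresses $G$, near $(0,v_0)$, as a regular rational function of $\lambda$, $v$ and the $\varphi_M(\lambda v_k)$. By (5) and (3), $D_G\equiv\sum\beta_k(b)D_M(\lambda v_k)$ modulo $\mathcal N(|\Delta z|^2)$. Multiplying by $\rho_b^2$ proves (14).

*Step 3: a common basis.* Let $E$ be the $\mathbb Q$-span of the functions $u_i$. Consider the subspaces

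$$E_i=\operatorname{span}_{\mathbb Q}\{u_j:\ |w_j(b)|\ge|w_i(b)|\},\qquad E_i'=\{u\in E:\ u(b)/u_i(b)\text{ is finite}\}.$$

The $E_i$ form a chain. So do the $E_i'$ together with $E_0'=\{u\in E:u(b)=0\}$. Two chains in a finite-dimensional space have a common adapted basis $(\xi_k)$. After scaling, each $u_i$ is an integer combination of those $\xi_k$ that lie in $E_i\cap E_i'$. For these, $|w_i(b)|(\Delta\xi_k)^2\prec q$ once $S$ is shrunk.

Step 2 now gives

$$\Theta\equiv\sum\gamma_k(b)D_M(\xi_k)\pmod{\mathcal N(q)},\qquad|\gamma_k(b)|(\Delta\xi_k)^2\prec q .$$

The terms with $\xi_k(b)=0$ lie in $\mathcal N(q)$, as in Step 1. The other values $\xi_k(b)$ are infinitesimal and $\mathbb Q$-independent, hence independent modulo $\mathbb R$. Since $[\Theta]_b=0$, (13) and Lemma 1 give $\gamma_k(b)=0$ for each of them. Shrink $S$ so that these $\gamma_k$ vanish on it. □

**Theorem 3.** *Let $f$ have an analytic formula at $x_0\in\mathbb R^n$, and let $\nabla^2f(x_0)$ be positive definite. Then $f$ is exp-representable on some cube centred at $x_0$ if and only if all the sensitivities $\nu_i$ are bounded near $x_0$, off $\Sigma$.*

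*Proof.* Take $x_0=0$ and $q=|\Delta x|^2$.

*Sufficiency.* Put $R(s)=s^3\varphi_3(s)=e^s-1-s-s^2/2$. We first show that, for each $\varepsilon>0$,

$$|D_R|\preceq\varepsilon(\Delta s)^2\quad\text{near }0.\tag{15}$$

For an integer $K\geq1$ let $E=e^{s/K}$. Then

$$D_R=KE_b^{K-1}D_E+\beta\,(\Delta E)^2-\tfrac12(\Delta s)^2,$$

where $\beta$ is a polynomial in $E_a,E_b$ with value $K(K-1)/2$ at the origin. By (6), $0\preceq KD_E\preceq\Delta s\,\Delta E$. By Lemma 6(a), $\Delta E$ differs from $\Delta s/K$ by a difference whose square is dominated by an arbitrarily small multiple of $(\Delta s)^2$. Hence $|D_R|\preceq(2/K)(\Delta s)^2$ near $0$, which proves (15).

Let $h$ be $f$ minus its quadratic Taylor polynomial. On a small cube $Q$, with $S=Q\setminus(\Sigma\cup\{0\})$, consider

$$\Theta=D_h-\sum_i\nu_i(b)\,e^{-s_i(b)}D_R(s_i(a),s_i(b)).$$

Its class is zero, by (13). The germs $h$ and $s_i$ lie in $\mathcal G$, by the Proposition. Apply Lemma 6(b) to $h$ and to $R$. Since the $\nu_i$ are bounded, this gives

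$$\Theta=|b|\,\Theta_1+\Theta_2,\qquad\Theta_1\in\mathcal E(q),\quad\Theta_2\in\mathfrak d^2,$$

with $|\Theta_2|\preceq\varepsilon q$ on small cubes. The class of $\Theta_1$ is then zero, so $\Theta_1\prec q$ by Lemma 10.

Together with (15), this shows that $|D_h|\preceq\varepsilon q$ on $Q\times S$, for any $\varepsilon>0$, once $Q$ is small enough. Hence $D_f\succeq0$ there, and Lemma 4(a) applies.

*Necessity.* Factor $D_f$ as in Lemma 4(c). Each term is nonnegative, bounded, and zero on the diagonal. Fix a nonstandard $b$ infinitely close to $0$.

A term from $\mathbb R_+$ has class zero, because one of its two factors vanishes at $b$. The same holds for a term $\langle w,\eta\rangle$ from $K_0$ if $\eta(b)=0$. It also holds if the middle coordinate of $w(b)$ is zero, for then each of the three products in $\langle w(b),\eta(b)\rangle=0$ vanishes.

In the remaining case, $b$ lies in the extension of the set $S'$ of points where

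$$w=c\,(\sigma,1,e^\sigma),\qquad\eta=c'\,(-1,\sigma-1,e^{-\sigma}),\qquad c,c'>0 .$$

The class of the term is then $\lambda\,\omega(\sigma)$, with $\lambda=cc'$. On $S'\times S'$ the term equals $c_ac'_b\,\psi(\Delta\sigma)$, where $\psi(z)=e^z-1-z$. Multiplying its values at $(a,a')$ and $(a',a)$ gives

$$\lambda(a)\lambda(a')\,\psi(\sigma(a)-\sigma(a'))\,\psi(\sigma(a')-\sigma(a))\le C\qquad(a,a'\in S').$$

If $\sigma$ is constant on $S'$, then $\omega(\sigma)=0$. Otherwise, choosing for $a'$ two points with different values of $\sigma$ shows that $\lambda$ is bounded on $S'$. In all cases, $[D_f]_b$ is a combination of forms $\omega(\sigma_j)$ with finite coefficients.

Suppose that some $\nu_i$ is unbounded along a sequence tending to $0$. We may perturb the sequence to avoid $\Sigma$ and the countably many zero sets of nontrivial rational combinations of the $s_i$. Let $b$ be a term of the sequence with infinite index. The $s_i(b)$ are then $\mathbb Q$-independent modulo $\mathbb R$. Extend them to a basis, modulo $\mathbb R$, of a space containing the $\sigma_j(b)$. By (13) and Lemma 1, $\nu_i(b)$ is a rational combination of finite numbers. This is a contradiction. □

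For example, in $\mathbb R^2$ consider $|x|^2+x_1^j\varphi_1(|x|^2)$. Its natural formula is singular at $0$ and has the sensitivity $x_1^je^{|x|^2}/|x|^2$. The function is exp-representable near $0$ for $j=2$, but not for $j=1$. By Theorem 1 it is representable near $0$ in both cases.

## 6. THE CASE OF MAXIMUM ENTROPY PROBLEMS

Let $T\subset\mathbb R^d$ be a polytope with nonempty interior, carrying Lebesgue measure. Suppose that, on a finite triangulation of $T$, the prior $c>0$ is piecewise polynomial and the moment map $F$ is piecewise affine. Suppose also that the components of $F$ are linearly independent. Put

$$Z(x)=\int_Tc\,e^{x\cdot F-1}dt ,$$

and let $\operatorname{val}(\theta)$ be the optimal value of (A).

**Corollary 1.** *Under these assumptions:*

- (a) *$Z$ is representable on every polytope in $\mathbb R^m$, and $\operatorname{val}$ is representable on every polytope in the open convex set $\nabla Z(\mathbb R^m)$.*
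- (b) *For each polytope $Q\subset\mathbb R^m$ there is one finite exponential cone program, with $\theta$ entering linearly, that returns the exact solution of (B) whenever this solution lies in $Q$.*

*Proof.* By the Hermite–Genocchi formula [21], $Z$ is a linear combination of divided differences of $\exp$, at nodes that are affine in $x$. So $Z$ is definable. It is entire, and its Hessian $\int FF^{\mathsf T}c\,e^{x\cdot F-1}dt$ is positive definite.

The gradient of $Z$ is therefore an analytic diffeomorphism onto the interior of the domain of the conjugate $Z^*$. For $\theta=\nabla Z(x)$, the density $ce^{x\cdot F-1}$ is feasible in (A) and has objective value $\theta\cdot x-Z(x)$. By weak duality, $\operatorname{val}=Z^*$ on $\nabla Z(\mathbb R^m)$. This function is definable and analytic, with positive definite Hessian. Apply Theorem 1 to $Z$ and $Z^*$, and Theorem 2 to $\nabla Z$. □

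Thus a continuous problem of this kind, with any number of constraints, reduces exactly on such polytopes to finitely many one-constraint problems coupled by linear relations. Its multipliers need only the discrete entropy cone.

For probability densities the same proof applies to $\log Z$, provided that $1,F_1,\dots,F_m$ are linearly independent. With $c=1$ and $F(t)=t$, it represents the entropic barrier [23] of a polytope on every polytope in its interior.

The continuous priors in (a) cannot all be dispensed with. Let $T$ be the standard simplex in $\mathbb R^m$, $c=1$ and $F(t)=t$. Then $eZ=\exp[0,x_1,\dots,x_m]$, whose sensitivities are

$$\nu_i=\frac{e^{x_i}}{x_i\prod_{j\ne i}(x_i-x_j)} .$$

By Theorem 3, $Z$ is exp-representable near $x$ exactly when $0,x_1,\dots,x_m$ are distinct.

## 7. EXTENSIONS AND LIMITS

Theorem 1 has a counterpart for sets. Among bodies with analytic boundary, it extends the theorems of [6, 8] from the semialgebraic to the definable case, at the price of using Khinchin cones.

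**Corollary 2.** *A compact convex body with analytic boundary of everywhere positive curvature is representable if and only if it is definable.*

*Proof.* Let the body be definable. In suitable coordinates, each boundary point has a neighbourhood in the body of the form $\{x\in Q,\ f(x)\le t\le t_0\}$, with $f$ as in Theorem 1. Finitely many of these compact representable sets cover the boundary, and the body is their convex hull.

If the $j$-th set is given by $A_j(x,z)+c_j\in C_j$, with $A_j$ linear, then the hull is given by

$$x=\sum x_j,\qquad\sum\lambda_j=1,\qquad\lambda_j\ge0,\qquad A_j(x_j,z_j)+\lambda_jc_j\in C_j .$$

Here $\lambda_j=0$ forces $x_j=0$, since the sets are bounded. The converse is clear. □

Some curvature or smoothness hypothesis is needed here, because of [9].

Theorems 1 and 2 also apply to the quantum partition function $\operatorname{tr}\exp(A_0+\sum x_iA_i)$ and to its gradient, for Hermitian matrices with $A_1,\dots,A_m$ linearly independent. The polytope may contain eigenvalue crossings, and no semidefinite constraint of order above two is used. More generally, adding $\varepsilon|x|^2$, for any $\varepsilon>0$, makes every locally definable convex analytic function representable on each polytope in its open domain.

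We close with what has not been proved. The argument uses compactness and resolution of singularities, and gives no bound on the number or the indices of the cones. It says nothing at the boundary of the domain of analyticity, or where the Hessian degenerates. Theorems 1 and 2 place no condition on the defining formula, but Theorem 3 requires analytic intermediate quantities. It therefore does not decide the case of formulas whose exponents are colliding eigenvalues.
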